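\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\def\e{\varepsilon}
\def\t{\vartheta}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Id{\mathrm{Id}}
\def\tr{\operatorname{tr}}
\def\Cov{\operatorname{Cov}}
\def\Re{\operatorname{Re}}

\begin{document}

\title{\bf Root-$n$ inference in transformation boundary regression models without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonparametric regression with one-sided errors that become independent of the covariates after a parametric transformation of the response. We show that the transformation parameter can be estimated at the rate $n^{-1/2}$, with a standard normal studentized limit, without any smoothness of the boundary curve. For Yeo--Johnson transformations and the commonly used error laws, the curve may be any bounded measurable function of a covariate of any dimension, provided it is not constant. The error distribution is unknown. If the curve is continuous and the errors are irregular, the asymptotic variance can be brought arbitrarily close to the information bound for a known curve, although in general no estimator attains this bound at all continuous curves. In contrast, with normal errors no estimator is $\sqrt n$-consistent for all continuous regression functions. The proofs rest on moment functions whose expectation is exactly invariant under bounded shifts of the error.
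\end{abstract}

\section{Introduction}

Transforming the response is one of the oldest devices for making a regression model fit. Box and Cox (1964) and Yeo and Johnson (2000) proposed parametric families from which the data select a transformation. Linton, Sperlich and Van Keilegom (2008) combined such families with a nonparametric regression function. They defined the true parameter as the one that makes errors and covariates independent, and proved asymptotic normality under smoothness assumptions on the regression function and the error density. See also Colling and Van Keilegom (2020).

In the analysis of production frontiers, auctions and records, the regression function is the upper boundary of the data and the errors are one-sided; see Hall and Van Keilegom (2009), Jirak, Meister and Rei{\ss} (2014) and Selk, Tillier and Marigliano (2022). Neumeyer, Selk and Tillier (2018) introduced the transformation model in this setting. They proved that a minimum distance estimator is consistent when the boundary curve is continuous, and left open the rate of convergence and the limit distribution.

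The difficulty is that the residuals depend on an estimate of the curve, and continuity gives no rate for this estimate. The usual tools need one. Drees, Neumeyer and Selk (2019) showed that residuals may replace errors at the $\sqrt n$ scale if the H\"older exponent $\beta$ of the curve and the index $\alpha$ of the errors at their endpoint satisfy $1/\beta<\alpha<2-1/\beta$. In general semiparametric models, moment functions that are orthogonal to order $q$ tolerate a nuisance error $o_P(n^{-1/(2q+2)})$; see Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans, Newey and Weidner (2026). In the partially linear model, Jin, Mackey and Syrgkanis (2025) reached arbitrarily high orders with an unknown noise distribution by means of cumulants, and showed that Gaussian noise is a barrier. But any fixed order still asks for a polynomial rate. Without such a rate, even parameters with positive information may be impossible to estimate at the rate $n^{-1/2}$ (Ritov and Bickel, 1990).

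We show that in boundary regression no rate is needed. Consistent preliminary estimators can be turned into a $\sqrt n$-consistent estimator of the transformation parameter with a normal studentized limit (Theorem \ref{main}). This holds for continuous curves whenever the error distribution is not infinitely flat at its endpoint. Under a tail condition it holds for all bounded measurable curves. The design distribution is arbitrary, and its dimension plays no role. For continuous curves and $\alpha\le2$, the variance can be made arbitrarily close to the bound that applies when the curve is known (Theorem \ref{eff}). Two negative results delimit these statements (Theorem \ref{neg}). For normal errors the rate $n^{-1/2}$ cannot be achieved at all continuous regression functions, even if the error law is known. For exponential errors the bound cannot be attained exactly at all continuous curves.

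The method uses functions $\chi$ for which $\E\chi(\e+s)$ vanishes on a whole interval of shifts $s$. Moment functions that are exactly free of a nuisance parameter are the subject of functional differencing (Bonhomme, 2012) and are called fully orthogonal by Bonhomme, Jochmans and Weidner (2026). There the likelihood is specified, and informative functions of this kind need not exist. We prove that they exist for one-sided errors, by adapting the classical argument of Krein (1945) and Levinson and McKean (1964) on weighted approximation by exponential sums. We then show that they can be learned from residuals with a bias $o_P(n^{-1/2})$, however slowly the residuals approach the errors. The moment function is selected by trading its variance against an empirical measure of bias, in the spirit of Javanmard and Montanari (2014).

Section 2 introduces the model and section 3 the estimator. Section 4 contains the main results. All proofs are in the appendix.

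\section{Model}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y$ is real and $X$ has an arbitrary distribution on $[0,1]^d$. Let $\Theta\subset\R^p$ be compact and convex with nonempty interior, and let $\{\Lambda_\t\mid\t\in\Theta\}$ be a family of increasing homeomorphisms of $\R$. With $\Lambda_0=\Lambda_{\t_0}$ the model is
\begin{equation}\label{model}
\Lambda_0(Y)=h_0(X)+\e .
\end{equation}
The parameter $\t_0$, the boundary curve $h_0$ and the distribution function $F_0$ of $\e$ are unknown. Dots denote derivatives in $\t$, and $|\cdot|$ is the Euclidean or the operator norm. We make the following assumptions.

\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} The error $\e$ is independent of $X$, with $F_0(0)=1$ and $F_0(-t)<1$ for all $t>0$. The function $h_0$ is bounded and measurable.
\item\label{A2} $\Lambda_\t(y)$ is continuous in $(\t,y)$ and twice continuously differentiable in $\t$. For some constant $C$ and all $\t,y$,
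$$|\dot\Lambda_\t(y)|+|\ddot\Lambda_\t(y)|\le C(1+|\Lambda_\t(y)|)^C .$$
The function $v=\dot\Lambda_{\t_0}\circ\Lambda_0^{-1}:\R\to\R^p$ has a Lipschitz continuous derivative.
\item\label{A3} For $\t\ne\t_0$ there is no function $h$ such that $\Lambda_\t(Y)-h(X)$ is independent of $X$. For $c\in\R^p\setminus\{0\}$, the variable $c^\top\{v(h_0(X)+\e)-v(h_0(X))\}$ is not almost surely a function of $\e$ alone.
\end{enumerate}

\begin{rem}\rm
The first part of \ref{A3} is identifiability. The second part is its infinitesimal version. The variable in question is the derivative, in direction $c$, of the distance between the transformed response and the transformed boundary. If it were a function of $\e$, this change of $\t$ could to first order be absorbed into $F_0$, even with a known boundary.
\end{rem}

\begin{example}\label{YJ}\rm
With $u=\operatorname{sgn}(y)\log(1+|y|)$, the Yeo--Johnson transformations are
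$$\Lambda_\t(y)=\int_0^u e^{|r|+(\t-1)r}\,dr,\qquad \t\in\Theta=[0,2].$$
The integrand is at least one, so $|u|\le|\Lambda_\t(y)|$. Hence $|\dot\Lambda_\t|\le|\Lambda_\t|^2$ and $|\ddot\Lambda_\t|\le|\Lambda_\t|^3$. Moreover $v'(\Lambda_0(y))=u$. Thus $v'$ is strictly increasing, is Lipschitz with constant one, and tends to $-\infty$ at $-\infty$. In particular \ref{A2} holds.

Assumption \ref{A3} holds as soon as neither $h_0(X)$ nor $\e$ is almost surely constant. Its second part follows from the strict convexity of $v$. For the first part, let $\t\neq\t_0$ and let $t_1<t_2$ be two quantiles of $F_0$. The map $H=\Lambda_\t\circ\Lambda_0^{-1}$ has the strictly monotone derivative $e^{(\t-\t_0)u}$. So the conditional interquantile range $H(h_0(x)+t_2)-H(h_0(x)+t_1)$ of $\Lambda_\t(Y)$ is strictly monotone in $h_0(x)$, whereas independence would make it constant.
\end{example}

\section{Estimating the transformation}

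Fix $\lambda\in(0,1/3]$ and split the sample into three parts of sizes $m$, $m$ and $n_3=n-2m$, where $m=\lfloor\lambda n\rfloor$. Their empirical measures are $P_1,P_2,P_3$. We write $P$ for integration over a new observation $(X,Y)$, with all estimated quantities held fixed. Let $a_0=1$, let $a_1,a_2,\dots$ list the indicator functions of the cubes in the nested dyadic partitions of $[0,1]^d$, and put $p_j=Pa_j$ and $\tilde p_j=P_1a_j$.

\subsection{Preliminary estimators}

From the first part we compute an estimator $\tilde\t\in\Theta$, a function $\tilde g$ and a number $\tilde\delta\ge0$. The function $\tilde g$ has to estimate $h_0$ only up to an additive constant $\mu$. Put
$$\eta=h_0(X)+\mu-\tilde g(X),\qquad \bar\e=\e-\mu,\qquad R_\t=\Lambda_\t(Y)-\tilde g(X),$$
so that $R_{\t_0}=\bar\e+\eta$. With $\|\cdot\|_\infty$ the essential supremum under $P$, we require the following.

\begin{enumerate}[label=(\textbf{P\arabic*})]
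\item\label{P1} $\tilde\t-\t_0=o_P(1)$ and $P|\eta|=o_P(1)$.
\item\label{P2} $\|\eta\|_\infty\le\tilde\delta+o_P(1)$, and $\mathbb P(\tilde\delta\le\delta_0)\to1$ for some constant $\delta_0\ge0$.
\end{enumerate}

No rate is involved. If $\tilde g$ is uniformly consistent, one takes $\tilde\delta=\delta_0=0$. Under their assumptions this covers the estimators of Neumeyer et al.\ (2018). The following construction always works.

Let $Q(x)$ be the smallest dyadic cube of level at most $m$ that contains $x$ and at least $m^{3/4}$ covariates of the first part. Let $\tilde q_\tau(x)$ be the empirical $\tau$-quantile of the corresponding responses. Define
\begin{align*}
\tilde g_\t(x)&=2\int_{1/4}^{3/4}\Lambda_\t(\tilde q_\tau(x))\,d\tau,\\
M_n(\t)&=\sum_{j\ge1}2^{-j}\int\Big|P_1\big[(a_j(X)-\tilde p_j)\,e^{it\{\Lambda_\t(Y)-\tilde g_\t(X)\}}\big]\Big|\,e^{-t^2}dt .
\end{align*}
Let $\tilde\t$ minimize $M_n$ over $\Theta$, and set $\tilde g=\tilde g_{\tilde\t}$.

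\begin{lemma}\label{pilot}
Under \ref{A1}--\ref{A3}, these estimators satisfy \ref{P1} and \ref{P2} with $\tilde\delta=2\sup_x|\tilde g(x)|$. If $h_0$ is continuous, they also do so with $\tilde\delta=\delta_0=0$.
\end{lemma}

The proof is in section \ref{pf-pilot} of the appendix.

\subsection{Shift-invariant moment functions}

Let $\mathcal C$ be the separable Banach space of twice continuously differentiable functions $\chi:\R\to\R$ such that $e^{|t|/2}\chi^{(l)}(t)\to0$ as $|t|\to\infty$ for $l=0,1,2$, with norm
$$\|\chi\|=\max_{l\le2}\,\sup_t\, e^{|t|/2}|\chi^{(l)}(t)| .$$
For $\delta>0$ define the space of shift-invariant functions
$$N_\delta=\{\chi\in\mathcal C\mid \E\chi(\bar\e+s)=0\text{ for all }|s|\le\delta\}.$$

\begin{example}\rm
If $-\e$ is standard exponential and $\mu=0$, then $\E\chi(\e+s)=e^{-s}\int_{-\infty}^s\chi(t)e^tdt$. So $N_\delta$ contains every $\chi\in\mathcal C$ that vanishes on $[-\delta,\infty)$ and satisfies $\int\chi(t)e^tdt=0$. For a normal error, completeness of the location family gives $N_\delta=\{0\}$.
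\end{example}

A \emph{system} of order $k$ is a tuple $\chi=(\chi_1,\dots,\chi_k)$ of functions $\chi_j:\R\to\R^p$ with components in $\mathcal C$. Its norm $\|\chi\|$ is the largest norm of a component. We associate with it
$$\psi_\chi=\sum_{j=1}^k(a_j(X)-p_j)\chi_j(\bar\e),\qquad W(\chi)=\E[\psi_\chi\psi_\chi^\top],$$
$$J(\chi)=\sum_{j=1}^k\E\big[(a_j(X)-p_j)\,\chi_j'(\bar\e)\,v(h_0(X)+\e)^\top\big].$$
The observable version of $\psi_\chi$ and its derivative are
$$\psi_{\chi,\t}=\sum_{j=1}^k(a_j(X)-\tilde p_j)\chi_j(R_\t),\qquad
\dot\psi_{\chi,\t}=\sum_{j=1}^k(a_j(X)-\tilde p_j)\chi_j'(R_\t)\dot\Lambda_\t(Y)^\top .$$
If the components of $\chi$ lie in $N_\delta$ and $\|\eta\|_\infty\le\delta$, then $P\psi_{\chi,\t_0}=0$ exactly. This equation is informative about $\t_0$ if $J(\chi)$ is invertible.

\subsection{The estimator}

The space $N_\delta$ depends on the unknown $F_0$. We therefore measure the lack of invariance on the second part of the sample by
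$$D(k,\chi,\t)=\sqrt m\max_{\substack{0\le i\le k,\ 1\le j\le k\\ l\in\{0,1\}}}\ \sup_{|s|\le\tilde\delta+1/k}\Big|P_2\big[a_i(X)\chi_j^{(l)}(R_\t+s)\big]\Big| .$$
Call $(k,\chi,\t)$ \emph{admissible} if $|P_2\dot\psi_{\chi,\t'}-\Id|<1/2$ for all $\t'$ on the segment from $\tilde\t$ to $\t$. For such a triple put
$$V(\chi,\t)=(P_2\dot\psi_{\chi,\t})^{-1}\,P_2[\psi_{\chi,\t}\psi_{\chi,\t}^\top]\,(P_2\dot\psi_{\chi,\t})^{-\top}.$$
Let $(\hat k,\hat\chi,\bar\t)$ be an admissible triple that minimizes
\begin{equation}\label{crit}
\tr V(\chi,\t)+\lambda\big\{k+\|\chi\|+D(k,\chi,\t)\big\}
\end{equation}
up to $1/n$. For each $k$, admissibility is an open condition and (\ref{crit}) is continuous, so the choice can be made measurably from a fixed countable dense set. With $\hat J=P_2\dot\psi_{\hat\chi,\bar\t}$ and $\hat V=V(\hat\chi,\bar\t)$, the estimator is a Newton step on the third part,
\begin{equation}\label{est}
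\hat\t=\bar\t-\hat J^{-1}P_3\psi_{\hat\chi,\bar\t}.
\end{equation}
If no triple is admissible, set $\hat\t=\tilde\t$ and $\hat V=\Id$.

\section{Main results}

\subsection{Rate of convergence and limit distribution}

We need just one of the following three conditions.

\begin{enumerate}[label=(\textbf{B\arabic*})]
\item\label{B1} $h_0$ is continuous, and $\mathbb P(\e>-t)\ge c_0t^\alpha$ for $0<t\le1$, with some $c_0,\alpha>0$.
\item\label{B2} $\E\exp(|\e|^{1+\kappa})<\infty$ for some $\kappa>0$.
\item\label{B3} $\E\exp(r|\e|)=\infty$ for some $r>0$, and $|c^\top v'(t)|\to\infty$ as $t\to-\infty$ for every $c\ne0$.
\end{enumerate}

Some comments are in order.
\begin{itemize}
\item \ref{B1} allows every error distribution that is regularly varying at zero, whatever its index and its lower tail. The constants need not be known.
\item \ref{B2} and \ref{B3} restrict neither $h_0$ nor the behaviour of $F_0$ at zero. Since $h_0$ is then only measurable, $[0,1]^d$ may be replaced by any standard Borel space through a Borel embedding into $[0,1]$.
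\item \ref{B2} covers bounded errors, truncated normal errors and Weibull errors of shape greater than one. For Yeo--Johnson transformations, \ref{B3} covers exponential, gamma, lognormal and Pareto errors and the remaining Weibull laws.
\end{itemize}

\begin{theo}\label{main}
Assume \ref{A1}--\ref{A3} and one of \ref{B1}--\ref{B3}. Use the preliminary estimators of Lemma \ref{pilot}, or any others that satisfy \ref{P1} and \ref{P2}, taking $\tilde\delta=\delta_0=0$ in the case \ref{B1}. Then, for every fixed $\lambda$,
$$\hat\t-\t_0=O_P(n^{-1/2})\qquad\text{and}\qquad \hat V=O_P(1).$$
If $F_0$ is continuous, then also $\hat V^{-1}=O_P(1)$ and
$$\sqrt{n_3}\;\hat V^{-1/2}(\hat\t-\t_0)\xrightarrow{\ d\ }N(0,\Id).$$
\end{theo}

The theorem follows by combining two lemmas, proved in sections \ref{pf-exist} and \ref{pf-stat}. The first says that informative shift-invariant functions exist. It is here that the errors have to be one-sided. The second says that their existence is all the estimator needs.

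\begin{lemma}\label{exist}
Assume \ref{A1}--\ref{A3}. A system $\chi^*$ with components in $N_\delta$ and $J(\chi^*)=\Id$ exists for some $\delta>0$ under \ref{B1}, and for every $\delta>0$ under \ref{B2} or \ref{B3}.
\end{lemma}

\begin{lemma}\label{stat}
Assume \ref{A1}, \ref{A2}, \ref{P1} and \ref{P2}. Suppose that, for some $\delta>2\delta_0$, there is a system $\chi^*$ with components in $N_\delta$ and $J(\chi^*)=\Id$. Then the conclusions of Theorem \ref{main} hold. Moreover, for every $\gamma>0$,
\begin{equation}\label{trace}
\lim_{\lambda\to0}\limsup_{n\to\infty}\mathbb P\big(\tr\hat V>\tr W(\chi^*)+\gamma\big)=0 .
\end{equation}
\end{lemma}

Together with Example \ref{YJ}, the theorem gives the following statement.

\begin{cor}
Consider Yeo--Johnson transformations under \ref{A1}, where $h_0(X)$ is not almost surely constant and $F_0$ is continuous. Suppose that $\E\exp(|\e|^{1+\kappa})<\infty$ for some $\kappa>0$, or that $\E\exp(r|\e|)=\infty$ for some $r>0$. Let $z$ be the $(1-\gamma/2)$-quantile of $N(0,1)$. Then the interval $\hat\t\pm z(\hat V/n_3)^{1/2}$ has length $O_P(n^{-1/2})$ and covers $\t_0$ with probability tending to $1-\gamma$.
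\end{cor}

\begin{rem}\rm
The second assertion of Lemma \ref{exist} can fail for tails between \ref{B2} and \ref{B3}. Take the Yeo--Johnson family with $\t_0=2$ and $h_0\le0$, so that $v(t)=t^2/2$ for $t\le0$, and let $-\e$ be Poisson. Then $J(\chi)$ is a linear combination of the $\E\chi_j'(\bar\e)$ and of $\E[\e\chi_j'(\bar\e)]=-\E|\e|\,\E\chi_j'(\bar\e-1)$. All of these vanish on $N_\delta$ when $\delta>1$.
\end{rem}

\subsection{Comparison with a known boundary curve}

Suppose for a moment that the boundary $\Lambda_0^{-1}\circ h_0$ of the untransformed data were known. The conditional distribution function of $Y$ would be $F_0\{\Lambda_\t(y)-\Lambda_\t(\Lambda_0^{-1}(h_0(x)))\}$. Differentiating in $\t$ leads to the score $S(X,\e)$ defined in the next assumption.

\begin{enumerate}[label=(\textbf{B\arabic*})]
\setcounter{enumi}{3}
\item\label{B4} $F_0$ has a density $f_0$. For almost every $x$, the function $t\mapsto\{v(h_0(x)+t)-v(h_0(x))\}f_0(t)$ is absolutely continuous on $\R$, vanishes at $-\infty$, and has derivative $S(x,t)f_0(t)$, where $\E|S(X,\e)|^2<\infty$.
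\end{enumerate}

This holds, for instance, for Yeo--Johnson transformations with Weibull or gamma errors. The scores for the unknown $F_0$ are the centred functions of $\e$. So the efficient score and the information for a known boundary are
$$S_*=S-\E[S\mid\e],\qquad \mathcal I=\E[S_*S_*^\top].$$
When this model is differentiable in quadratic mean, $\mathcal I^{-1}$ bounds from below the asymptotic variance of regular estimators (van der Vaart, 1998, chapter 25).

\begin{theo}\label{eff}
In the case \ref{B1} of Theorem \ref{main}, assume $\alpha\le2$ and \ref{B4}. Then $\mathcal I$ is invertible and, with $\pi$ the Prokhorov distance,
$$\lim_{\lambda\to0}\limsup_{n\to\infty}\ \pi\Big(\mathrm{Law}\big(\sqrt n(\hat\t-\t_0)\big),\,N(0,\mathcal I^{-1})\Big)=0 .$$
\end{theo}

Thus, for irregular errors, knowing that the curve is continuous is almost as good as knowing the curve.

\subsection{Two impossibility results}

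Theorem \ref{main} does not extend to all two-sided errors, and the outer limit in Theorem \ref{eff} is not an artefact of our construction.

\begin{theo}\label{neg}
Consider model (\ref{model}) with Yeo--Johnson transformations, $X$ uniform on $[0,1]$ and $F_0$ known. Let $\mathcal X$ be the set of pairs $(\t_0,h_0)$ with $\t_0\in(0,2)$ and $h_0$ continuous and not constant.

{\bf (i).} If $\e$ is standard normal, no estimators $T_n$ satisfy $T_n-\t_0=O_P(n^{-1/2})$ at every point of $\mathcal X$.

{\bf (ii).} If $-\e$ is standard exponential, no estimators $T_n$ satisfy
$$\sqrt n(T_n-\t_0)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^{-1}S_*(X_i,\e_i)+o_P(1)$$
at every point of $\mathcal X$.
\end{theo}

No uniformity over $\mathcal X$ is demanded here. So the parametric rate is available for half-normal errors and measurable curves without knowledge of the error law, but not for normal errors and continuous curves even with that knowledge. Theorem \ref{eff} is proved in section \ref{pf-eff} and Theorem \ref{neg} in section \ref{pf-neg}.

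All our limit statements are for a fixed distribution and a random design. They concern the estimator (\ref{est}), not the minimum distance estimator of Neumeyer et al.\ (2018). We have not studied how to compute (\ref{est}) efficiently, or its behaviour in small samples.

\appendix

\section{Proofs of the asymptotic results}

Constants $C$ may change from line to line.

\subsection{Proof of Lemma \ref{pilot}}\label{pf-pilot}

Let $q_\tau(x)$ and $q_\tau(Q)$ be the $\tau$-quantiles of $Y$ given $X=x$ and given $X\in Q$. Put $g_\t(x)=2\int_{1/4}^{3/4}\Lambda_\t(q_\tau(x))d\tau$. Since $\Lambda_0(q_\tau(x))=h_0(x)+F_0^{-1}(\tau)$, we have $g_{\t_0}=h_0+\mu$ with $\mu=2\int_{1/4}^{3/4}F_0^{-1}(\tau)d\tau$. For $\tau\in[1/8,7/8]$ all these quantiles lie in one compact interval $T$, and $\Lambda$ is bounded and uniformly continuous on $\Theta\times T$.

Discard the null set of points that belong to a dyadic cube of probability zero. For $l\ge8$ let
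$$\rho_l(x)=\sup\Big|2\int_{1/4}^{3/4}\Lambda_\t(q_{\tau+b}(Q))\,d\tau-g_\t(x)\Big| ,$$
where the supremum is over $\t\in\Theta$, $|b|\le1/l$ and the dyadic cubes $Q\ni x$ of level at least $l$. The $\rho_l$ are uniformly bounded, and the shift $b$ changes the integral by $O(1/l)$.

Apply the martingale convergence theorem to $|h_0-c|$ for rational $c$. It shows, for almost every $x$, that $\E[|h_0(X)-h_0(x)|\mid X\in Q]\to0$ as $Q$ shrinks to $x$. The conditional laws of $Y$ then converge weakly, so $q_\tau(Q)\to q_\tau(x)$ for almost all $\tau$. Hence $\rho_l\to0$ almost everywhere, and $P\rho_l\to0$. If $h_0$ is continuous, then $\rho_l\to0$ uniformly, because $|\Lambda_0(q_\tau(Q))-\Lambda_0(q_\tau(x))|$ is at most the oscillation of $h_0$ on $Q$.

The sets $Q\times(-\infty,y]$ form a Vapnik--Chervonenkis class, so $P_1-P$ is uniformly $O_P(m^{-1/2})$ on them. On cubes of empirical mass at least $m^{-1/4}$, the empirical and true conditional distribution functions therefore differ by $O_P(m^{-1/4})$, uniformly. Also, for fixed $l$ and with probability tending to one, every cube of level $l$ and positive probability has empirical mass at least $m^{-1/4}$. Hence, with probability tending to one, all quantiles entering $\tilde g_\t$ lie in $T$, and
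\begin{equation}\label{env}
\sup_\t|\tilde g_\t(x)-g_\t(x)|\le\rho_l(x)\quad\text{for all $x$ outside the discarded set.}
\end{equation}

Define $M$ like $M_n$, with $P$, $p_j$ and $g_\t$ in place of $P_1$, $\tilde p_j$ and $\tilde g_\t$. By (\ref{env}), replacing $\tilde g_\t$ by $g_\t$ changes $M_n$ by at most $P_1\rho_l=P\rho_l+o_P(1)$. For each $(j,t)$, the law of large numbers holds uniformly in $\t$, since the functions averaged are bounded and continuous in a compact parameter. By dominated convergence, $\sup_\t|M_n(\t)-M(\t)|=o_P(1)$.

The function $M$ is continuous. It vanishes exactly when $\Lambda_\t(Y)-g_\t(X)$ is independent of $X$, which by \ref{A3} means $\t=\t_0$. Thus $\tilde\t$ is consistent, and $\sup_x|g_{\tilde\t}-g_{\t_0}|=o_P(1)$. Now (\ref{env}) gives $P|\eta|=o_P(1)$, and $\|\eta\|_\infty=o_P(1)$ if $h_0$ is continuous.

Finally, $P|\eta|=o_P(1)$ implies $\|g_{\t_0}\|_\infty\le\sup|\tilde g|+o_P(1)$. So $\|\eta\|_\infty\le2\sup|\tilde g|+o_P(1)$, and \ref{P2} holds with $\delta_0=2\max_{\Theta\times T}|\Lambda|$. \hfill$\Box$

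\subsection{Proof of Lemma \ref{exist}}\label{pf-exist}

Since $\mathcal C$ is translation invariant, we may take $\mu=0$ in this section. The Laplace transform $\varphi(z)=\E e^{z\e}$ is analytic and bounded by one on $\Re z>0$, because $\e\le0$.

We use two classical facts; see Koosis (1988, chapter III).
\begin{itemize}
\item (Poisson--Jensen inequality.) If $f$ is bounded and analytic on a closed half-plane, then $\log|f|$ is at most the Poisson integral of its boundary values.
\item (Phragm\'en--Lindel\"of theorem.) If $f$ is analytic and of exponential type on a closed quadrant and bounded on its boundary, then $f$ is bounded on the quadrant.
\end{itemize}

The first two steps of the following lemma adapt the argument of Krein (1945) and Levinson and McKean (1964).

\begin{lemma}\label{krein}
Let $q_0,q_1$ be real functions with $\E[(|q_0(\e)|+|q_1(\e)|)e^{x\e}]<\infty$ for all $x>0$. Suppose that, for some $\delta>0$,
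\begin{equation}\label{annih}
\E[q_0(\e)\chi(\e)+q_1(\e)\chi'(\e)]=0\quad\text{for all }\chi\in N_\delta .
\end{equation}
Then there is an entire function $G$ such that
$$u(z):=\E[(q_0(\e)+zq_1(\e))e^{z\e}]=\varphi(z)G(z),\qquad\Re z>0 .$$
It is a polynomial in each of the following cases:

(a) $G$ grows at most polynomially on the real axis;

(b) (\ref{annih}) holds for every $\delta>0$, and $\mathbb P(\e>-t)\ge c_0t^\alpha$ for $0<t\le1$.
\end{lemma}

\noindent{\bf Proof.} \emph{Step 1: approximation.} Let $\mathbb H$ be the complex $L^2$ space on the line $z=1+iy$ with the measure $|z|^{-6}dy$. It contains $u$. Let $\xi\in\mathbb H$ be orthogonal to all $e^{sz}\varphi(z)$ with $|s|\le\delta$, and set
$$\chi(t)=\int e^{zt}\,\overline{\xi(z)}\,|z|^{-6}dy .$$
By the Cauchy--Schwarz inequality, $\chi$ is twice continuously differentiable with $|\chi^{(l)}(t)|\le Ce^t$ for $l\le2$. By Fubini's theorem, $\E\chi(\e+s)=0$ for $|s|\le\delta$. Multiply $\chi$ by a smooth cutoff that equals one on $(-\infty,\delta+1]$ and vanishes far to the right. The real and imaginary parts of the product lie in $N_\delta$. So (\ref{annih}) gives $\langle u,\xi\rangle=0$.

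Therefore $u$ lies in the closed span of the functions $e^{sz}\varphi(z)$. Choose finite linear combinations $G_k$ of the $e^{sz}$, $|s|\le\delta$, such that $\varphi G_k\to u$ in $\mathbb H$ and almost everywhere, with $\|\varphi G_k\|_{\mathbb H}\le\|u\|_{\mathbb H}+1$.

\emph{Step 2: the limit is entire.} For $\zeta=1+b+iy_0$ with $b\neq0$, put $\zeta^+=1+|b|+iy_0$ and
$$\omega_\zeta(dy)=\frac{|b|\,dy}{\pi\{b^2+(y-y_0)^2\}},\qquad L(y)=-\log|\varphi(1+iy)|\ge0,\qquad U(\zeta)=\int L\,d\omega_\zeta .$$
The Poisson--Jensen inequality for $\varphi$ on $\Re z\ge1$ gives
\begin{equation}\label{logint}
U(\zeta)\le-\log|\varphi(\zeta^+)|,\qquad\text{in particular}\quad\int\frac{L(y)}{1+y^2}\,dy\le-\pi\log\varphi(2)<\infty .
\end{equation}
Apply the same inequality to $G_k(z)e^{-\delta(z-1)}$ on the right of the line and to $G_k(z)e^{\delta(z-1)}$ on the left. It yields $\log|G_k(\zeta)|\le\delta|b|+\int\log|G_k|\,d\omega_\zeta$. On the line,
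$$\log|G_k|=\log|\varphi G_kz^{-3}|+3\log|z|+L .$$
We bound the integral of the first term by Jensen's inequality, using that $\omega_\zeta$ has density at most $1/(\pi|b|)$. The second term integrates to $3\log|\zeta^+|$. Hence
\begin{equation}\label{major}
\log|G_k(\zeta)|\le C+\delta|b|-\tfrac12\log|b|+3\log|\zeta^+|+U(\zeta),
\end{equation}
where $C$ depends only on $\|u\|_{\mathbb H}$.

For fixed $y$, the integral of the Poisson kernel over the square $|b|,|y_0|\le R$ is at most $2R$, and at most $CR^3/y^2$ if $|y|\ge2R$. By (\ref{logint}) and dominated convergence,
\begin{equation}\label{area}
\iint_{|b|,|y_0|\le R}U\le CR^3\int\frac{L(y)}{R^2+y^2}\,dy=o(R^3),\qquad R\to\infty .
\end{equation}
So the right side of (\ref{major}) is locally integrable in the plane. Since $\log|G_k|$ is subharmonic, it is bounded by its averages over discs, and the $G_k$ are locally uniformly bounded. By Montel's theorem a subsequence converges to an entire function $G$, which also satisfies (\ref{major}). We have $u=\varphi G$ almost everywhere on the line, and hence on $\Re z>0$.

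\emph{Step 3: growth.} Let $0<\gamma<1$. Average (\ref{major}) for $G$ over the disc with centre $\zeta$ and radius $\gamma|\zeta|$. By (\ref{area}), $\log|G(\zeta)|\le\delta|\Re\zeta|+\gamma\delta|\zeta|+o(|\zeta|)$. Since $\gamma$ is arbitrary,
\begin{equation}\label{type}
\log|G(\zeta)|\le\delta|\Re\zeta|+o(|\zeta|),\qquad|\zeta|\to\infty .
\end{equation}

In case (a), let $|G(x)|\le C|x+i|^N$ on $\R$. For $\gamma>0$, the function $G(z)(z+i)^{-N}e^{i\gamma z}$ is of exponential type in the upper half-plane. It is bounded by $C$ on the real axis and, by (\ref{type}), bounded on the positive imaginary axis. So it is bounded in both upper quadrants, and therefore bounded by $C$ in the half-plane. Let $\gamma\to0$ and argue in the same way in the lower half-plane. Then $G(z)=O(|z|^N)$, and $G$ is a polynomial.

In case (b), $G=u/\varphi$ does not depend on $\delta$, so we may let $\delta\to0$ in (\ref{major}). With (\ref{logint}) this gives $|G(x)|+|G(2-x)|\le Cx^3/\varphi(x)$ for real $x\ge2$. Since $\varphi(x)\ge e^{-1}\mathbb P(\e>-1/x)\ge e^{-1}c_0x^{-\alpha}$, we are in case (a). \hfill$\Box$

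\bigskip
\noindent{\bf Proof of Lemma \ref{exist}.} Under \ref{B1} let $N=\bigcup_{\delta>0}N_\delta$, which is a linear space because the $N_\delta$ are nested. Otherwise let $N=N_\delta$ for the given $\delta$. It suffices to show that the vectors
$$\E[(a_j(X)-p_j)\chi'(\e)v(h_0(X)+\e)],\qquad j\ge1,\ \chi\in N,$$
span $\R^p$. Suppose that some $c\ne0$ is orthogonal to all of them. Then $\E[w_j(\e)\chi'(\e)]=0$ for all $j$ and all $\chi\in N$, where $w_j(t)=\Cov\{a_j(X),c^\top v(h_0(X)+t)\}$. As $h_0$ is bounded and $v'$ is Lipschitz,
\begin{equation}\label{wj}
w_j(t)=\Cov\{a_j(X),h_0(X)\}\,c^\top v'(t)+O(1)
\end{equation}
uniformly in $t$. In particular the continuous function $w_j$ is $O(1+|t|)$.

Lemma \ref{krein} with $q_0=0$ and $q_1=w_j$ gives $z\,\E[w_j(\e)e^{z\e}]=\varphi(z)G_j(z)$. The left side tends to zero as $z\downarrow0$ along the reals, by dominated convergence, since $z|\e|e^{z\e}\le1$. So $H_j(z)=G_j(z)/z$ is entire, and
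\begin{equation}\label{Hj}
\E[w_j(\e)e^{z\e}]=\varphi(z)H_j(z).
\end{equation}
Write $\E_x$ for the expectation under the law proportional to $e^{xt}dF_0(t)$. For real $x>0$ we have $|H_j(x)|=|\E_xw_j(\e)|\le C(1+\E_x|\e|)$. This is bounded on $[1,\infty)$, because $\E_x|\e|$ is nonincreasing in $x$.

\emph{Cases \ref{B1} and \ref{B2}.} Under \ref{B1}, $G_j$ is a polynomial by Lemma \ref{krein}(b). Under \ref{B2}, both transforms in (\ref{Hj}) are entire, so the bound on $H_j(x)$ holds for all real $x$. The function $K(r)=\log\E e^{r|\e|}$, $r\ge0$, is convex and nonnegative. It is at most $C+r^{1+1/\kappa}$, because $r|t|\le|t|^{1+\kappa}+r^{1+1/\kappa}$. Therefore $\E_{-r}|\e|=K'(r)\le K(r+1)$ grows at most polynomially, and $G_j$ is a polynomial by Lemma \ref{krein}(a).

In both cases $H_j$ is a polynomial that is bounded on $[1,\infty)$, hence a constant. By (\ref{Hj}) and uniqueness of Laplace transforms, $w_j$ is constant on the support of $F_0$, which contains zero. So, for each $t$ in the support, $c^\top\{v(h_0(X)+t)-v(h_0(X))\}$ is uncorrelated with every $a_j(X)$, and is thus almost surely constant. This contradicts \ref{A3}.

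\emph{Case \ref{B3}.} By \ref{A3}, $h_0(X)$ is not almost surely constant, so the covariance in (\ref{wj}) is nonzero for some $j$. For this $j$, $w_j(t)$ tends to $+\infty$ or to $-\infty$ as $t\to-\infty$. Put $z=1-\tau$ in (\ref{Hj}) and compare powers of $\tau$. With $H_j(1-\tau)=\sum_ic_i\tau^i$ we obtain
$$B_l=\sum_{i=0}^lc_iA_{l-i},\qquad A_l=\frac{\E[|\e|^le^\e]}{l!},\qquad B_l=\frac{\E[w_j(\e)|\e|^le^\e]}{l!}.$$
Since $\sum_lA_l(r+1)^l=\E e^{r|\e|}=\infty$, the sequence $A_l(r+2)^l$ is unbounded. It therefore exceeds all its earlier terms at infinitely many $l$. At these $l$ we have $A_{l-i}\le A_l(r+2)^i$, and so
$$|B_l|/A_l\le\sum_{i\ge0}|c_i|(r+2)^i<\infty .$$
But $B_l/A_l$ is the mean of $w_j$ under the law proportional to $|t|^le^tdF_0(t)$. The support of $F_0$ is unbounded, so these laws eventually give arbitrarily small mass to any bounded interval. Thus $|B_l|/A_l\to\infty$, a contradiction. \hfill$\Box$

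\subsection{Proof of Lemma \ref{stat}}\label{pf-stat}

We work on the event $\{\tilde\delta\le\delta_0,\ \|\eta\|_\infty\le\delta_0+1\}$. It depends only on the first part of the sample, and its probability tends to one.

\emph{Step 1: uniform bounds.} Fix an integer $K$. Let $\mathcal F_K$ consist of the components of
$$a_i(X)\chi_j^{(l)}(R_\t+s),\qquad\psi_{\chi,\t},\qquad\dot\psi_{\chi,\t},\qquad\psi_{\chi,\t}\psi_{\chi,\t}^\top ,$$
for $k+\|\chi\|\le K$, $i,j\le k$, $l\le1$, $\t\in\Theta$ and $|s|\le\delta_0+1$. The exponential decay of $\chi$ dominates the polynomial growth in \ref{A2}. Hence these functions are bounded by a constant $C_K$. In the supremum norm they are Lipschitz in $\t$, in $s$, and in $\chi$ with respect to the weaker norm
$$\|\chi\|_*=\max_{l\le1}\,\sup_t\,e^{|t|/4}|\chi^{(l)}(t)| .$$

For $\|\chi\|\le K$ and $l\le1$, the functions $e^{|t|/4}\chi^{(l)}(t)$ are uniformly Lipschitz, and smaller than $\epsilon$ outside an interval of length $O(\log(1/\epsilon))$. So this ball has $\|\cdot\|_*$-entropy $O(\epsilon^{-1}\log(1/\epsilon))$, and $\mathcal F_K$ has sup-norm entropy of the same order. The square root of this entropy is integrable at zero. The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2) bounds the expected supremum of the empirical process by a multiple of that integral. Thus, conditionally on the first part,
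\begin{equation}\label{maxineq}
\E\sup_{f\in\mathcal F_K}\sqrt m\,|(P_2-P)f|\le C_K ,
\end{equation}
with $C_K$ independent of $n$ and $\lambda$. Using also $R_{\t_0}=\bar\e+\eta$, $P|\eta|=o_P(1)$ and $\tilde p_j-p_j=o_P(1)$, we get for both $P'=P$ and $P'=P_2$
\begin{equation}\label{unif}
|P'\dot\psi_{\chi,\t}-J(\chi)|+|P'[\psi_{\chi,\t}\psi_{\chi,\t}^\top]-W(\chi)|\le C_K|\t-\t_0|+o_P(1),
\end{equation}
uniformly over $\t\in\Theta$ and $k+\|\chi\|\le K$.

\emph{Step 2: the selected triple is tight.} Append zero functions to $\chi^*$ until its order $k^*$ satisfies $2\delta_0+2/k^*<\delta$. By (\ref{unif}) and \ref{P1}, the triple $(k^*,\chi^*,\t_0)$ is admissible with probability tending to one, and $V(\chi^*,\t_0)=W(\chi^*)+o_P(1)$.

By \ref{P2}, with probability tending to one, $\|\eta+s\|_\infty<\delta$ for all $|s|\le\tilde\delta+1/k^*$. Conditioning on $X$ then gives $P[a_i\chi_j^{*(l)}(R_{\t_0}+s)]=0$ for $l=0,1$. On this event (\ref{maxineq}) shows that $D^*=D(k^*,\chi^*,\t_0)$ has conditional expectation bounded by a constant independent of $n$ and $\lambda$. With $\hat D=D(\hat k,\hat\chi,\bar\t)$, the choice of the triple gives
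$$\tr\hat V+\lambda(\hat k+\|\hat\chi\|+\hat D)\le\tr W(\chi^*)+\lambda(k^*+\|\chi^*\|+D^*)+o_P(1).$$
Markov's inequality yields (\ref{trace}). For fixed $\lambda$ it also follows that $\hat V$ and $\hat k+\|\hat\chi\|+\hat D$ are $O_P(1)$. It is therefore enough to argue, for each fixed $K$, on the event $\hat k+\|\hat\chi\|+\hat D\le K$. This event depends only on the first two parts.

\emph{Step 3: the bias.} Put $r_n=n^{-1/2}+|\bar\t-\t_0|$. Fix $1\le j\le\hat k$, and for $i\in\{0,j\}$ define
$$b(s)=P\hat\chi_j(\bar\e+s),\qquad b_i(s)=P[a_i(X)\hat\chi_j(R_{\t_0}+s)]=P[a_i(X)\,b(\eta+s)].$$
The last equality uses the independence of $\e$ and $X$. From $\hat D\le K$, (\ref{maxineq}) and the Lipschitz property in $\t$,
\begin{equation}\label{small}
\sup_{|s|\le\tilde\delta+1/K}\big(|b_i(s)|+|b_i'(s)|\big)=O_P(1)\,r_n .
\end{equation}

Let $\eta'$ be an independent copy of $\eta$. Integrating $a_j(X)b(\eta+\eta')$ in the two possible orders gives $Pb_j(\eta)=P[a_j(X)b_0(\eta)]$. Consequently
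\begin{equation}\label{swap}
b_j(0)-p_jb_0(0)=P\big[b_j(0)-b_j(\eta)\big]+P\big[a_j(X)\{b_0(\eta)-b_0(0)\}\big].
\end{equation}
With probability tending to one, $\|\eta\|_\infty\le\tilde\delta+1/K$. By (\ref{small}), the right side of (\ref{swap}) is then $O_P(1)\,r_nP|\eta|=o_P(1)\,r_n$. Also $(\tilde p_j-p_j)b_0(0)=o_P(1)\,r_n$. Summing over $j$,
\begin{equation}\label{bias}
P\psi_{\hat\chi,\t_0}=o_P(1)\,r_n .
\end{equation}

\emph{Step 4: the rate of $\bar\t$.} From $\hat D\le K$ and (\ref{maxineq}) we have $P\psi_{\hat\chi,\bar\t}=O_P(n^{-1/2})$. Every point of the segment from $\t_0$ to $\bar\t$ is within $|\tilde\t-\t_0|=o_P(1)$ of the segment from $\tilde\t$ to $\bar\t$. By admissibility and Step 1, $|P\dot\psi_{\hat\chi,\t}-\Id|\le1/2+o_P(1)$ uniformly on the former segment. Hence
$$\big(\tfrac12-o_P(1)\big)|\bar\t-\t_0|\le|P\psi_{\hat\chi,\bar\t}-P\psi_{\hat\chi,\t_0}|\le O_P(n^{-1/2})+o_P(1)\,r_n ,$$
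and so $r_n=O_P(n^{-1/2})$.

\emph{Step 5: the expansion.} By (\ref{unif}) and (\ref{bias}), $P\psi_{\hat\chi,\bar\t}=\hat J(\bar\t-\t_0)+o_P(n^{-1/2})$. Since $|\hat J^{-1}|\le2$, the definition (\ref{est}) gives
\begin{equation}\label{expansion}
\hat\t-\t_0=-\hat J^{-1}(P_3-P)\psi_{\hat\chi,\bar\t}+o_P(n^{-1/2}).
\end{equation}
Given the first two parts, the leading term is an average of $n_3$ independent, identically distributed and centred vectors bounded by $C_K$. This proves $\hat\t-\t_0=O_P(n^{-1/2})$. The conditional covariance matrix of these vectors is $\hat V+o_P(1)$, and
\begin{equation}\label{Vhat}
\hat V=J(\hat\chi)^{-1}W(\hat\chi)J(\hat\chi)^{-\top}+o_P(1).
\end{equation}

\emph{Step 6: studentization.} Let $F_0$ be continuous. Consider the $\|\cdot\|_*$-closure of the set of systems of order $K$ with $\|\chi\|\le K$ and $|J(\chi)-\Id|\le3/4$. It is compact by Step 1, and $J$ and $W$ are continuous on it.

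Suppose that $c^\top W(\chi)c=0$ at a point of this set. Then, for almost every $x$, the continuously differentiable function $\sum_j(a_j(x)-p_j)c^\top\chi_j$ vanishes on the support of $\bar\e$. This support has no isolated points, so the derivative vanishes there as well. Hence $c^\top J(\chi)=0$, and so $c=0$.

By compactness, the smallest eigenvalue of $W$ is bounded away from zero on this set. With (\ref{unif}) and (\ref{Vhat}) we get $\hat V^{-1}=O_P(1)$. The Lindeberg theorem, applied to (\ref{expansion}) conditionally on the first two parts, gives the normal limit. \hfill$\Box$

\subsection{Proof of Theorem \ref{eff}}\label{pf-eff}

By \ref{B4}, $\E[S\mid X]=0$, and integration by parts gives
$$\E\big[\chi_j'(\bar\e)\{v(h_0(X)+\e)-v(h_0(X))\}^\top\mid X\big]=-\E[\chi_j(\bar\e)S^\top\mid X].$$
Since $\E[\psi_\chi\mid\e]=0$, every system satisfies
\begin{equation}\label{parts}
J(\chi)=-\E[\psi_\chi S_*^\top]+\sum_j\E[\chi_j'(\bar\e)]\,\Cov\{a_j(X),v(h_0(X))\}^\top .
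\end{equation}
The last sum vanishes if the components of $\chi$ lie in $N=\bigcup_{\delta>0}N_\delta$. Taking the system of Lemma \ref{exist} shows that $\mathcal I$ is invertible.

We claim that the variables $\chi(\bar\e)$, $\chi\in N$, are dense among the centred square-integrable functions of $\e$. Again we may take $\mu=0$ for this claim. Let $q\in L^2(F_0)$ be orthogonal to $N$. By Lemma \ref{krein}(b), $G(z)=\E[q(\e)e^{z\e}]/\varphi(z)$ is a polynomial. By the Cauchy--Schwarz inequality,
$$|G(x)|^2\le\frac{\E[q(\e)^2e^{x\e}]}{\varphi(x)}=o(x^\alpha),\qquad x\to\infty .$$
Since $\alpha\le2$, $G$ is constant, and hence so is $q$. This proves the claim.

The $a_j-p_j$ span a dense subspace of the centred square-integrable functions of $X$. Moreover $\E[S_*\mid X]=\E[S_*\mid\e]=0$. By independence of $X$ and $\e$, we can therefore approximate $-\mathcal I^{-1}S_*$ in $L^2$ by variables $\psi_\chi$, where $\chi$ has components in $N$. Along such a sequence, $J(\chi)\to\Id$ by (\ref{parts}), and $W(\chi)\to\mathcal I^{-1}$. Applying (\ref{trace}) to the systems $\chi^*=J(\chi)^{-1}\chi$ gives
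\begin{equation}\label{upper}
\lim_{\lambda\to0}\limsup_{n\to\infty}\mathbb P(\tr\hat V>\tr\mathcal I^{-1}+\gamma)=0\quad\text{for all }\gamma>0 .
\end{equation}

For the opposite bound, fix $\lambda$. By (\ref{small}) with $i=0$ and \ref{P1}, $P\hat\chi_j'(\bar\e)=o_P(1)$. So (\ref{parts}) gives $J(\hat\chi)=-A+o_P(1)$ with $A=P[\psi_{\hat\chi}S_*^\top]$. The matrix $W(\hat\chi)-A\,\mathcal I^{-1}A^\top$ is a covariance matrix, namely that of $\psi_{\hat\chi}-A\,\mathcal I^{-1}S_*$. By (\ref{Vhat}), $\hat V-\mathcal I^{-1}$ is therefore positive semidefinite up to $o_P(1)$. Together with (\ref{upper}),
$$\lim_{\lambda\to0}\limsup_{n\to\infty}\mathbb P(|\hat V-\mathcal I^{-1}|>\gamma)=0\quad\text{for all }\gamma>0 .$$
As $n_3/n\to1-2\lambda$, the assertion follows from Theorem \ref{main}. \hfill$\Box$

\section{Proof of the impossibility results}\label{pf-neg}

We prove Theorem \ref{neg}. Write $P_{\t,h}$ for the law of $(X,Y)$. In either part, estimators with the stated property would make $\sqrt n(T_n-\t)$ tight at every $(\t,h)\in\mathcal X$. We first draw a consequence of this tightness.

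By Scheff\'e's lemma, $P_{\t,h}$ is continuous in total variation when $\t$ converges and $h$ converges almost everywhere. So, for $K\in\mathbb N$, the set of $(\t,h)\in\mathcal X$ with
\begin{equation}\label{tight}
P_{\t,h}^n(\sqrt n|T_n-\t|>K)\le1/4\quad\text{for all }n
\end{equation}
is closed in $\mathcal X$. These sets cover $\mathcal X$, which is open in the Banach space $\R\times C[0,1]$. By Baire's theorem there are $K$, $r>0$ and $(\t_0,h_0)\in\mathcal X$ such that (\ref{tight}) holds whenever $|\t-\t_0|\le r$ and $h$ is continuous with $|h-h_0|\le r$. Taking almost everywhere limits extends it to measurable $h$ with $|h-h_0|\le r$.

For a Markov kernel $\nu=(\nu_x)$ into $[-r,r]$, let $P_{\t,\nu}$ be the law under which
$$\Lambda_\t(Y)=h_0(X)+\xi+\e,\qquad \xi\mid X\sim\nu_X ,$$
with $\e$ independent of $(X,\xi)$. Then (\ref{tight}) also holds for $P_{\t,\nu}$. To see this, let $Q(x,\cdot)$ be the quantile function of $\nu_x$, and let $U_1,\dots,U_N$ be independent uniform variables. Average (\ref{tight}) over the random curve $h(x)=h_0(x)+Q(x,U_{\lceil Nx\rceil})$. When the $\lceil NX_i\rceil$ are distinct, the responses have the same conditional law as under $P_{\t,\nu}^n$. Now let $N\to\infty$ with $n$ fixed.

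\medskip
{\bf (i).} Let $\nu_x$ be uniform on $[-r,r]$ for all $x$, and let $\bar f$ be the density of $\xi+\e$. Then $|\bar f'/\bar f|(t)\le|t|+r$. The conditional density $\bar f(\Lambda_\t(y)-h_0(x))\Lambda_\t'(y)$ is positive and continuously differentiable in $\t$. By Example \ref{YJ}, its score is bounded by $C(1+|\Lambda_\t(Y)|)^3$. The law of $\Lambda_\t(Y)$ under $P_{\t,\nu}$ does not depend on $\t$, so the Fisher information is finite and continuous. Hence $\t\mapsto P_{\t,\nu}$ is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). Its score $S_1$ at $\t_0$ satisfies $\E[S_1\mid X]=0$.

For bounded $b$ with $\E[b(X,\xi)\mid X]=0$ and small $\tau$, put $\nu_x^\tau=(1+\tau b(x,\cdot))\nu_x$. Then $P_{\t_0,\nu^\tau}$ has density $1+\tau Ab$ with respect to $P_{\t_0,\nu}$, where $Ab=\E[b(X,\xi)\mid X,Y]$.

The functions $Ab$ are dense among the square-integrable $q(X,\xi+\e)$ with $\E[q\mid X]=0$. Indeed, if such a $q$ is orthogonal to all of them, then $\E[q\mid X,\xi]=0$. This means that $\int q(x,t)e^{-(t-s)^2/2}dt=0$ for almost all $x$ and almost all $|s|<r$. Completeness of the normal location family gives $q=0$.

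Choose $b$ with $\|S_1-Ab\|_2<1/(3K)$, and let $\tau=3K/\sqrt n$. The $L^2$ distance between the root densities of $P_{\t_0+\tau,\nu}$ and $P_{\t_0,\nu^\tau}$ is $\frac\tau2\|S_1-Ab\|_2+o(\tau)$. The total variation distance of their $n$-fold products is at most $\sqrt n$ times this, and so is less than $1/2$ for large $n$. But by (\ref{tight}), the event $\{\sqrt n|T_n-\t_0|\le K\}$ has probability at most $1/4$ under the first product and at least $3/4$ under the second. This is a contradiction.

\medskip
{\bf (ii).} Take a Borel set $B\subset[0,1]$, $s\in(0,r]$ and $c>0$. Let $\xi=-s$ with conditional probability $cn^{-1/2}I\{X\in B\}$, and $\xi=0$ otherwise. The density of the resulting law with respect to $P_{\t_0,h_0}$ is
$$1+cn^{-1/2}I\{x\in B\}\big(e^sI\{t\le-s\}-1\big),\qquad t=\Lambda_0(y)-h_0(x).$$
We use the assumed expansion at $(\t_0,h_0)$, the identity $\E[S_*\mid X]=0$ and Le Cam's third lemma (van der Vaart, 1998, Example 6.7). Under these laws, $\sqrt n(T_n-\t_0)$ is asymptotically normal with variance $\mathcal I^{-1}$ and mean
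$$-c\,e^s\,\mathcal I^{-1}\,\E\big[S_*\,I\{X\in B,\ \e>-s\}\big].$$
Since (\ref{tight}) holds for every $c$, this expectation must vanish.

For exponential errors, $S(x,t)=v'(h_0(x)+t)+v(h_0(x)+t)-v(h_0(x))$. Dividing the expectation by $s$ and letting $s\downarrow0$ gives
$$\E\big[\{v'(h_0(X))-\E v'(h_0(X))\}\,I\{X\in B\}\big]=0$$
for all $B$. As $v'$ is strictly increasing, $h_0$ is constant. This contradicts $(\t_0,h_0)\in\mathcal X$. \hfill$\Box$

\section*{References}

\begin{description}
\item Bonhomme, S. (2012). Functional differencing. {\it Econometrica} {\bf 80}, 1337--1385.
\item Bonhomme, S., Jochmans, K., Newey, W.K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
\item Box, G.E.P. and Cox, D.R. (1964). An analysis of transformations. {\it J. Roy. Statist. Soc. Ser. B} {\bf 26}, 211--252.
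\item Colling, B. and Van Keilegom, I. (2020). Estimation of a semiparametric transformation model: a novel approach based on least squares minimization. {\it Electron. J. Stat.} {\bf 14}, 769--800.
\item Drees, H., Neumeyer, N. and Selk, L. (2019). Estimation and hypotheses testing in boundary regression models. {\it Bernoulli} {\bf 25}, 424--463.
\item Hall, P. and Van Keilegom, I. (2009). Nonparametric ``regression'' when errors are positioned at end-points. {\it Bernoulli} {\bf 15}, 614--633.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. {\it J. Mach. Learn. Res.} {\bf 15}, 2869--2909.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Jirak, M., Meister, A. and Rei{\ss}, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. {\it Ann. Statist.} {\bf 42}, 1970--2002.
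\item Koosis, P. (1988). {\it The Logarithmic Integral I}. Cambridge University Press.
\item Krein, M.G. (1945). On a problem of extrapolation of A.N. Kolmogorov. {\it Dokl. Akad. Nauk SSSR} {\bf 46}, 306--309.
\item Levinson, N. and McKean, H.P. (1964). Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise. {\it Acta Math.} {\bf 112}, 99--143.
\item Linton, O., Sperlich, S. and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. {\it Ann. Statist.} {\bf 36}, 686--718.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. {\it Proc. 35th International Conference on Machine Learning}. arXiv:1711.00342.
\item Neumeyer, N., Selk, L. and Tillier, C. (2018). Semi-parametric transformation boundary regression models. arXiv:1804.05783.
\item Ritov, Y. and Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. {\it Ann. Statist.} {\bf 18}, 925--938.
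\item Selk, L., Tillier, C. and Marigliano, O. (2022). Multivariate boundary regression models. {\it Scand. J. Stat.} {\bf 49}, 400--426.
\item van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A.W. and Wellner, J.A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.
\item Yeo, I.-K. and Johnson, R.A. (2000). A new family of power transformations to improve normality or symmetry. {\it Biometrika} {\bf 87}, 954--959.
\end{description}

\end{document}
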